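\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\mb}[1]{\boldsymbol{#1}}
\newtheorem{conj}{Conjecture}
\newtheorem{thm}{Theorem}

\begin{document}

\begin{frontmatter}
\title{Counterexample to the $4/3$ conjecture on the pairwise independent
correlation gap using a difference of squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Ramachandra and Natarajan (2026) showed that the pairwise independent
correlation gap on five elements can be at least $640/479>4/3$, by checking $16$
dual variables against $32$ constraints. We derive their bound, with no
enumeration, from the identity $4uv=(u+v)^2-(u-v)^2$ and one variance. The same
computation improves it to $416/311$.
\end{abstract}
\end{frontmatter}

\section{Introduction}
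Consider a set function $f:2^N\to\mathbb{R}_+$ on $N=\{1,\dots,n\}$. We call $f$
monotone if all the increments $f(S\cup\{i\})-f(S)$, $i\notin S$, are
nonnegative, and submodular if they do not increase as $S$ grows. A random set
$S\subseteq N$ has marginals $\mb{x}\in[0,1]^n$ if $\Prob(i\in S)=x_i$ for every
$i$. It is pairwise independent if, in addition, $\Prob(i,j\in S)=x_ix_j$
whenever $i\ne j$. The concave closure and the pairwise independent extension of
$f$ are, respectively,
\begin{align*}
f^{+}(\mb{x})&=\max\{\E[f(S)] : S \text{ has marginals } \mb{x}\},\\
f^{++}(\mb{x})&=\max\{\E[f(S)] : S \text{ has marginals } \mb{x}
\text{ and is pairwise independent}\}.
\end{align*}
Their ratio, the pairwise independent correlation gap, was the subject of the
following conjecture.

\begin{conj}[Ramachandra and Natarajan \cite{RN25}]
If $f$ is nonnegative, monotone and submodular, then
$f^{+}(\mb{x})\le\frac43 f^{++}(\mb{x})$ on all of $[0,1]^n$.
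\end{conj}

Its authors refuted it in \cite{RN26}, where they obtained a ratio of at least
$640/479$ for $n=5$. We give a short proof of their result, with a slightly
better constant.

\begin{thm}\label{thm:main}
For every $n\ge5$ there are a nonnegative monotone submodular function $f$, in
fact a coverage function, and a vector $\mb{x}\in[0,1]^n$ such that
\[
\frac{f^{+}(\mb{x})}{f^{++}(\mb{x})}\ \ge\ \frac{416}{311}\ >\ \frac{640}{479}\ >\ \frac43 .
\]
\end{thm}

\section{A counterexample}\label{sec:proof}
It is enough to treat $n=5$, since we may add elements that cover nothing and
have marginal zero. We use the coverage function of \cite{RN26}, viewed on a
$2\times2$ grid. Elements $1$ and $3$ are the two rows, elements $4$ and $5$ are
the two columns, and element $2$ is the whole grid. Let $f(S)$ count the cells
covered by $S$. An increment of $f$ counts newly covered cells, so $f$ is
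monotone and submodular. Take the marginals
\[
\mb{x}=(p,z,p,q,q),\qquad p,q,z>0,\qquad p+q+z=1,
\]
and write $d=q-p$.

For the numerator, select both rows with probability $p$, both columns with
probability $q$, and element $2$ with probability $z$. Each of these three
outcomes covers all four cells, so $f^{+}(\mb{x})=4$.

For the denominator, let $S$ be any pairwise independent set with marginals
$\mb{x}$. Count the elements of each kind that are \emph{not} selected:
\[
U=|\{1,3\}\setminus S|,\qquad V=|\{4,5\}\setminus S|,\qquad W=|\{2\}\setminus S|.
\]
A cell is uncovered exactly when its row, its column and element $2$ are all
missing from $S$. Thus $f(S)=4-WUV$.

Every integer $k$ satisfies $k^2\ge5k-6$ and $k^2\ge k$, because $(k-2)(k-3)$
and $k(k-1)$ are products of consecutive integers. Since $4UV=(U+V)^2-(U-V)^2$
and $W\in\{0,1\}$, we get
\begin{equation}\label{eq:key}
\begin{aligned}
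4WUV+(U-V)^2&=W(U+V)^2+(1-W)(U-V)^2\\
&\ge W\bigl(5(U+V)-6\bigr)+(1-W)(U-V).
\end{aligned}
\end{equation}

We now take expectations. The marginals give $\E[W]=1-z$, $\E[U+V]=2+2z$ and
$\E[U-V]=2d$. By pairwise independence, $W$ is uncorrelated with each of the
four indicators that make up $U$ and $V$, and hence with $U+V$ and $U-V$. For
the same reason the variances of those four indicators add, so
\[
\E[(U-V)^2]=(2d)^2+2p(1-p)+2q(1-q)=1-z^2+3d^2,
\]
where we used $p+q=1-z$ and $2p^2+2q^2=(1-z)^2+d^2$. Therefore \eqref{eq:key}
yields
\[
4\,\E[WUV]\ \ge\ (1-z)(4+10z)+2zd-(1-z^2+3d^2)\ =\ 4+d(2z-3d)-(1-3z)^2 .
\]
As $f(S)=4-WUV$, this says that
\begin{equation}\label{eq:bound}
f^{++}(\mb{x})\ \le\ 3-\frac{d(2z-3d)-(1-3z)^2}{4}.
\end{equation}

The marginals of \cite{RN26} are $(p,q,z)=\frac1{20}(6,7,7)$. There the right
side of \eqref{eq:bound} is $3-\frac1{160}$, which gives their ratio $640/479$.
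At $(p,q,z)=\frac1{26}(7,10,9)$ it is $3-\frac1{104}$, and so
\[
\frac{f^{+}(\mb{x})}{f^{++}(\mb{x})}\ \ge\ \frac{4}{311/104}\ =\ \frac{416}{311}.
\]
This proves Theorem~\ref{thm:main}. \qed

\section{Remarks}
The function $f$ and the three-point distribution for the numerator come from
\cite{RN26}, whose authors found them with GPT5.5 Pro. So does the plan of
bounding $f$ above by a quadratic polynomial in the indicators. In \cite{RN26}
that polynomial is given as a list of $16$ dual variables and is compared with
$f$ on each of the $32$ subsets. Expanding \eqref{eq:key} produces the same
polynomial. What is new here is its derivation from the product form $4-WUV$,
which makes both the list and the table unnecessary and reduces the evaluation
to one variance. The use of products of consecutive integers in second moment
bounds is classical; see Dawson and Sankoff \cite{DS} and Boros and Pr\'ekopa
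\cite{BP}.

The proof also explains the choice of marginals. At $p=q=z=\frac13$, the bound
\eqref{eq:bound} equals $3$, which is exactly the conjectured threshold. Moving
probability from the rows to the columns then gains the first order term $2zd$,
which comes from the integrality of $U-V$, and loses only the second order term
$3d^2$. In particular, $z=\frac13$ and any $0<d<\frac29$ give a counterexample.

Larger grids take no more work. Consider the $3\times3$ grid, with three rows,
three columns and the whole grid as its $n=7$ elements, and set every marginal
to $\frac13$. Defining $U,V,W$ in the same way, we have $f(S)=9-WUV$,
$f^+(\mb{x})=9$, $\E[U+V]=4$ and $\E[(U-V)^2]=\frac43$. Apply
$(U+V)^2\ge8(U+V)-16$ and $(U-V)^2\ge0$ to the right side of the identity in
\eqref{eq:key}. This gives
$4\,\E[WUV]\ge\frac23\cdot16-\frac43=\frac{28}3$, so
$f^{++}(\mb{x})\le\frac{20}3$ and the ratio is at least $27/20$.

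Table~\ref{tab:status} places these bounds among the known results, none of
which is used in Section~\ref{sec:proof}. The gap never exceeds $e/(e-1)$,
because that bound holds even when the elements are selected mutually
independently \cite{ADSY,CCPV}. In a recent preprint, Ramachandra \cite{R26}
gives a computer-assisted proof of the $4/3$ bound for $n=4$, according to which
no counterexample has fewer than five elements. The same preprint uses an
asymptotic dual solution to show that the worst case tends to $e/(e-1)$ as
$n\to\infty$; for $n=5$ it relies on \cite{RN26}. We do not know whether
$416/311$ is the worst case for five elements.

\begin{table}[htbp]
\caption{Worst case gap for nonnegative monotone submodular functions.}
\label{tab:status}
\begin{center}
\begin{tabular}{ccc}
Dimension & Worst case & Source\\ \hline
$n=2,3$ & $4/3$ & \cite{RN25}\\
$n=4$ & $4/3$ & \cite{R26}\\
$n\ge5$ & at least $640/479\approx1.3361$ & \cite{RN26}\\
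$n\ge5$ & at least $416/311\approx1.3376$ & Theorem~\ref{thm:main}\\
$n\ge7$ & at least $27/20=1.35$ & This section\\
$n\to\infty$ & $e/(e-1)$ & \cite{R26}
\end{tabular}
\end{center}
\end{table}

\end{document}
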